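\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Limits of Discrete Packet Management: The Optimal Age of Information Exponent and the Worst-Case Value of a Buffer in Ber/G/1 Systems That Drop Preempted Packets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a discrete time status updating system with Bernoulli arrivals of rate $0<p<1$ and one server. Service times are i.i.d.\ copies of an arbitrary positive integer variable $B$ and are revealed only by completion. The transmitter may store, reorder, discard and preempt packets in any causal way, and a preempted packet is lost. We first determine the best possible decay rate of the probability that the age of information (AoI) exceeds $k$. It equals
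\[
\rho^*=\max_{0<s\le1}s\Big[1-p+p\inf_{a\ge0}\Pr\{B>a\}s^{-a}\Big].
\]
No policy has long-run violation probability below $(\rho^*)^k$ at any threshold $k$, even if it may resume preempted packets, and an explicit policy with an unlimited buffer attains the rate. If $\Pr\{B>a\}^{1/a}\to1$ and $\rho^*>1-p$, no finite buffer attains it. We then find the exact worst-case value of a buffer. For every service distribution, the optimal average AoI without a waiting room is at most $2-p$ times the optimum with an unlimited one, and the same holds for every nonnegative, nondecreasing, concave age cost. Likewise, a waiting room multiplies one minus the optimal decay rate by at most $2-p$. For both the average AoI and the decay rate, the constant $2-p$ is sharp for every $p$, and it does not improve when the smaller system is given any fixed finite buffer.
\end{abstract}

\section{Introduction}

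\IEEEPARstart{A}{remote} monitor can act only on the information that has reached it. In tracking and control applications, what matters is how old this information is, both on average and during rare long interruptions. The age of information (AoI) is the time since the generation of the freshest delivered packet \cite{kaul}. A survey of its theory and applications is given in \cite{survey}.

When packets arrive at random and service takes a random time, the transmitter has to decide which packets to keep, which one to serve, and when to give up on a service. Such packet management was studied in \cite{costa} for the M/M/1/1, M/M/1/2 and M/M/1/2* queues, and AoI distributions for many other disciplines were derived in \cite{inoue}. Our starting point is the discrete time work of Zhang \cite{zhang}. It gives the AoI distribution of the Ber/G/1/1 queue in which a packet of age $m$ is preempted with probability $g(m)$, and of two queues of size 2 with geometric service. It compares queues through the exponent of the AoI violation probability, and leaves for later work how preemption should be tuned and how the system size $c$ affects the AoI. For first-come-first-served queues with blocking, Cao \cite{cao} recently obtained the distribution for every size and showed that the best size can grow with the violation threshold.

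Less is known about the best of all policies. In \cite{bedewy}, serving the freshest packet preemptively was proved optimal for exponential service, and serving it without preemption was proved to be within one mean service time of optimal for new-better-than-used service. For general service times, Kesidis, Konstantopoulos and Zazanis proposed the rule of thumb that storing at most one packet is often close to optimal \cite{kkz1}. In \cite{kkz2} they posed the open problem of finding the queueing and service policy that minimizes an AoI-based quality measure. Optimal preemption for a source that generates packets at will was studied in \cite{champati,banerjee}. For random arrivals, threshold and age-dependent preemption rules were analyzed in \cite{liyana,akar,moltafet}. Li, \.Ince and Uysal \cite{li} characterized the optimal rule by optimality equations, for average costs and for tail risk measures. Their system has no waiting room, so these equations do not say how much more can be gained by storing packets.

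In this paper, we optimize over all causal packet management policies in the model of \cite{zhang}. Arrivals are Bernoulli with rate $p$, each packet has one hidden service time of arbitrary distribution, and preempted packets are dropped. We obtain the following results.
\begin{enumerate}
\item We find the optimal decay rate of the AoI violation probability in closed form, and a policy that attains it (Theorem~\ref{th:rate}). This solves the problem of \cite{kkz2} for the tail exponent in the slotted model. The converse also covers policies that resume preempted packets.
\item For every heavy-tailed service distribution and all $p$ close enough to 1, no finite size attains this rate (Theorem~\ref{th:finite}). Packets that have been superseded by fresher ones are worth keeping, because each is a new chance of a short service.
\item The gain from keeping them is nevertheless bounded. A waiting room improves the optimal average AoI, and one minus the optimal decay rate, by a factor of at most $2-p$ (Theorems~\ref{th:tail} and~\ref{th:mean}).
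\item The factor $2-p$ is the exact worst-case loss of every finite size (Theorem~\ref{th:sharp}). This makes the rule of thumb of \cite{kkz1} precise in our model. In the worst case over service distributions, no finite size is closer to optimal than size~1.
\end{enumerate}

The proofs use some familiar ideas. Cutting off a long random run and starting a new one is the subject of restart theory \cite{luby,wolter}. There the supply of new runs is unlimited, whereas here it is random and can be stored. The comparison with size 1 puts a price on server time, in the spirit of the proofs of factor-two prophet inequalities \cite{samuel,kw}. The passage from discounted to average cost is the standard vanishing discount method \cite{sennott}.

Section II defines the model. Section III determines the optimal decay rate. Section IV compares size 1 with unlimited size, and Section V shows that the comparison is sharp. Examples are given in Section VI and conclusions in Section VII. Three technical proofs are placed in the appendices.

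\section{System Model and Problem Formulation}

Time is divided into slots $t=1,2,\dots$. At the beginning of each slot a packet arrives with probability $p\in(0,1)$, independently of everything else. Packet service times are i.i.d.\ copies of a positive integer variable $B$. We write
\[
q_j=\Pr\{B=j\},\qquad G(a)=\Pr\{B>a\}\quad(a=0,1,\dots),
\]
and make no moment assumption.

After seeing the arrival, the transmitter discards any packets it wishes and serves at most one of the others. A packet is delivered at the end of the slot in which its accumulated service reaches its service time. A policy makes these decisions from the arrivals so far, the past deliveries and an independent random seed. It is specified on all histories, including those of probability zero. It cannot see service times in advance, and it cannot copy a packet to obtain a new service time.

A policy has \emph{size} $c$ if at most $c$ packets, including the one in service, remain after the discards in every slot. For $c\in\{1,2,\dots,\infty\}$, let $\Pi_c$ be the set of policies of size $c$ that drop a packet as soon as its service is interrupted. All the queues of \cite{zhang} are of this kind. Let $\Pi_c^+\supseteq\Pi_c$ be the larger set in which an interrupted packet may be kept and resumed.

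The AoI at the end of slot $t$ is $\Delta_t=t+1-U_t$, where $U_t$ is the latest arrival slot of a packet delivered by that time. The system starts empty with $U_0=0$. A packet delivered in its arrival slot therefore resets the AoI to 1.

\begin{Definition}
The violation probability and the decay rate of a policy $\pi$ are
\[
P_\pi(k)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\Pr\{\Delta_t>k\},
\qquad
\rho(\pi)=\limsup_{k\to\infty}P_\pi(k)^{1/k},
\]
and its exponent is $-\log\rho(\pi)$. For an age cost $f\ge0$, its average cost is
\[
J^f(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E f(\Delta_t).
\]
We denote by $\rho_c$ and $J_c^f$ the infima over $\Pi_c$. For the average AoI, $f(n)=n$, we write $J_c$.
\end{Definition}

Two elementary facts are used throughout. Fix $t\ge k\ge1$ and call the slots $t-k+1,\dots,t$ the \emph{window}. Let $N$ be the number of packets that arrive in it. The \emph{stalled run} is the evolution of the system when the service times of these $N$ packets are replaced by $\infty$. Let $a_1,\dots,a_N$ be the amounts of service they receive in the stalled run up to the end of slot $t$.

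\begin{Lemma}\label{le:product}
For every policy in $\Pi_\infty^+$, we have $\sum_ia_i\le k$ and
\begin{equation}\label{eq:product}
\Pr\{\Delta_t>k\}=\E\prod_{i=1}^NG(a_i).
\end{equation}
\end{Lemma}

\begin{proof}
The window packets can be served only in the $k$ slots of the window, and $\Delta_t>k$ means that none of them is delivered in it. The actual run agrees with the stalled run until one of them is delivered. Thus $\Delta_t>k$ exactly when the service time of the $i$th window packet exceeds $a_i$ for every $i$. The numbers $N,a_1,\dots,a_N$ depend only on the arrivals, the seed and the service times of earlier packets. Conditioning on these gives \eqref{eq:product}.
\end{proof}

\begin{Lemma}\label{le:cycle}
Suppose that $\pi$ empties the system and starts afresh after every delivery. Let $\tau$ be the slot of its first delivery. If $\E z^\tau<\infty$ for some $z>1$, then $\rho(\pi)\le1/z$.
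\end{Lemma}

\begin{proof}
Deliveries divide time into cycles whose lengths $\tau_1,\tau_2,\dots$ are i.i.d.\ copies of $\tau$. Suppose that the last cycle completed by the end of slot $t$ began in slot $t-l+1$. Then $\Delta_t\le l$, and this cycle and the next together last more than $l$ slots. Including the case in which no cycle has been completed, we obtain for $t\ge k$
\[
\Pr\{\Delta_t>k\}\le\Pr\{\tau>k\}+\sum_{l>k}\Pr\{\tau_1+\tau_2>l\}.
\]
By Markov's inequality the right side is $O(z^{-k})$.
\end{proof}

\section{Optimal Decay Rate of the AoI Tail: Systems of Arbitrary Size}

In this Section we derive the optimal decay rate, and then show that attaining it may require unlimited size.

\subsection{The optimal decay rate: general formula}

For $0<s\le1$ define
\begin{equation}\label{eq:rho}
\psi(s)=\inf_{a\ge0}G(a)s^{-a},\qquad
h(s)=s\,[1-p+p\psi(s)],\qquad
\rho^*=\max_{0<s\le1}h(s).
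\end{equation}
Let $\psi_A$ and $h_A$ be the same functions with the infimum restricted to $0\le a\le A$, and set $h(0)=h_A(0)=0$. Since $\psi_A\le1$, the functions $h_A$ are continuous on $[0,1]$. They decrease to $h$, so $h$ is upper semicontinuous and the maximum in \eqref{eq:rho} is attained. From $h(1)=1-p$ and $h(s)\le s$ we get $1-p\le\rho^*<1$.

\begin{Theorem}\label{th:rate}
For every $p\in(0,1)$ and every service distribution, the following hold.
\begin{enumerate}
\item[(a)] Every policy in $\Pi_\infty^+$ satisfies $\Pr\{\Delta_t>k\}\ge(\rho^*)^k$ for all $t\ge k\ge1$.
\item[(b)] There is a policy $\pi\in\Pi_\infty$, depending on $G$ but not on $p$, with $\rho(\pi)=\rho^*$. In particular, $\rho_\infty=\rho^*$.
\item[(c)] The rates $\rho_c$ decrease to $\rho^*$ as $c\to\infty$.
\end{enumerate}
\end{Theorem}

The policies in (b) and (c) serve packets in batches. The smallest probability that a batch of $N$ packets yields no delivery from a budget of $n$ slots is
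\begin{equation}\label{eq:batch}
W_n(N)=\min\Big\{\prod_{i=1}^NG(a_i):\ a_i\in\{0,1,\dots\},\ \sum_{i=1}^Na_i\le n\Big\},
\end{equation}
with $W_n(0)=1$. Let $w_n=\E W_n(N)$, where $N$ is binomial with parameters $n$ and $p$.

\begin{Lemma}\label{le:batch}
We have $\limsup_{n\to\infty}w_n^{1/n}\le\rho^*$.
\end{Lemma}

Lemma~\ref{le:batch} is proved in Appendix A.

\begin{proof}[Proof of Theorem~\ref{th:rate}]
(a) For every $s\in(0,1]$ we have $G(a)\ge\psi(s)s^a$. Lemma~\ref{le:product} gives
\[
\Pr\{\Delta_t>k\}\ge\E\big[\psi(s)^Ns^{\sum_ia_i}\big]\ge s^k\,\E\,\psi(s)^N=h(s)^k .
\]
Maximizing over $s$ proves (a).

(b) Divide time into frames of lengths $1,2,3,\dots$. Store the packets that arrive in frame $n$. In frame $n+1$ serve them one after another, with the allowances $a_i$ that attain \eqref{eq:batch}, and drop each packet when its allowance is used up. After any delivery, empty the system and begin again with frame 1. This policy lies in $\Pi_\infty$ and does not use $p$.

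The batches are independent. For $r\in(\rho^*,1)$, Lemma~\ref{le:batch} therefore gives a constant $K$ such that
\[
\Pr\Big\{\tau>\frac{(j+1)(j+2)}2\Big\}=\prod_{n=1}^jw_n\le Kr^{j(j+1)/2}\qquad(j\ge1).
\]
Hence $\Pr\{\tau>k\}\le Kr^{k-O(\sqrt k)}$, and $\E z^\tau<\infty$ whenever $1<z<1/r$. Lemma~\ref{le:cycle} yields $\rho(\pi)\le r$. Letting $r\downarrow\rho^*$ and using (a) proves (b).

(c) Use the same batch rule with all frames of a fixed length $n$ and no restarts. If a packet is delivered early, idle for the rest of its allowance. This policy has size $2n$. A window of $k$ slots contains at least $k/n-2$ whole frames, so at least $k/n-3$ batches both arrive and are served inside it. Each of them fails independently with probability $w_n$. Thus
\begin{equation}\label{eq:frames}
\Pr\{\Delta_t>k\}\le w_n^{k/n-3}.
\end{equation}
This holds for all $t$, since the left side is zero when $t<k$. It follows that $\rho_{2n}\le w_n^{1/n}$. As $\rho_c$ is nonincreasing in $c$, Lemma~\ref{le:batch} and (a) prove (c).
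\end{proof}

\begin{Remark}\label{re:bottleneck}
Let $s_0=\inf_{a\ge1}G(a)^{1/a}$. This is the best decay rate of the failure probability of a server that restarts with an unlimited supply of packets. If $s_0>0$, then $\psi(s_0)=1$ and $h(s_0)=s_0$. Hence $\rho^*\ge\max\{1-p,s_0\}$. The two terms correspond to an absence of arrivals and to a succession of slow services. The inequality can be strict, as Section VI shows.
\end{Remark}

\subsection{Heavy-tailed service: no finite size is optimal}

We call $B$ \emph{heavy-tailed} if $G(a)^{1/a}\to1$. Examples are the discretized Pareto and lognormal laws, and Weibull laws of shape less than one.

\begin{Theorem}\label{th:finite}
Suppose that $B$ is heavy-tailed and $\rho^*>1-p$. Then
\[
\inf_{\pi\in\Pi_c^+}\rho(\pi)>\rho^*\qquad\text{for every finite }c.
\]
For heavy-tailed $B$ we have $s_0>0$, and the condition $\rho^*>1-p$ holds for all $p>1-s_0$.
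\end{Theorem}

\begin{proof}
Let $s$ maximize $h$. Since $h(1)=1-p$, we have $s<1$. Choose an integer $a_0\ge1$ such that $G(a)\ge s^{a/2}$ for $a\ge a_0$. As $\psi(s)\le1$,
\begin{equation}\label{eq:excess}
G(a)\ge\psi(s)\,s^{a-(a-a_0)^+/2}\qquad(a\ge0).
\end{equation}
In the stalled run let $I=k-\sum_ia_i$ and $X=\sum_i(a_i-a_0)^+$.

Cut the window into $\lfloor k/L\rfloor$ blocks of $L=ca_0+1$ slots and a remainder. Let $Z$ be the number of blocks without arrivals. At most $c$ different packets can be served in such a block, so at most $ca_0$ of its slots are among the first $a_0$ service slots of a window packet. At least one of its slots is therefore counted by $I$ or by $X$, and $I+X\ge Z$. By \eqref{eq:excess},
\[
\prod_iG(a_i)\ge\psi(s)^Ns^{k-I-X/2}\ge\psi(s)^Ns^{k-Z/2}.
\]
The last expression is a product of independent factors, one for each block and one for the remainder. Lemma~\ref{le:product} gives
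\[
\Pr\{\Delta_t>k\}\ge(\rho^*)^{k-L\lfloor k/L\rfloor}
\Big[(\rho^*)^L+(s^{-1/2}-1)s^L(1-p)^L\Big]^{\lfloor k/L\rfloor}.
\]
The bracket exceeds $(\rho^*)^L$ and does not depend on the policy. This proves the first claim.

Finally, the numbers $G(a)^{1/a}$ are positive and tend to 1, so $s_0>0$. The last claim follows from Remark~\ref{re:bottleneck}.
\end{proof}

Together with Theorem~\ref{th:rate}(c), this shows that under these assumptions $\rho_{c+1}<\rho_c$ for infinitely many $c$.

\section{Systems of Size 1: Within a Factor $2-p$ of Optimal}

A system with a waiting room can collect arrivals while it carries out a long service. A system of size 1 has to choose between the two. In this Section we bound the cost of this choice, first for the tail and then for the average.

\subsection{Decay rate: threshold preemption}

For $a\ge1$, let $\pi_a\in\Pi_1$ be the Ber/G/1/1 policy of \cite{zhang} with preemption function $g(m)=\mathbf 1\{m\ge a\}$. It accepts an arrival when the system is empty or the packet in service has already received at least $a$ slots.

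\begin{Theorem}\label{th:tail}
For every $p\in(0,1)$ and every service distribution,
\[
\inf_{a\ge1}\rho(\pi_a)\le\frac{\rho^*+1-p}{2-p}\le\sqrt{\rho^*}.
\]
Consequently $1-\rho_\infty\le(2-p)(1-\rho_1)$, and a waiting room can at most double the optimal exponent.
\end{Theorem}

\begin{proof}
Let $\sigma=(\rho^*+1-p)/(2-p)<1$. Take $s\in(\sigma,1)$ and put $z=1/s$. Then $h(s)\le\rho^*<(2-p)s-(1-p)$, which rearranges to $p\psi(s)<1-(1-p)z$. Thus there is an $a$ with
\begin{equation}\label{eq:cutoff}
pG(a)z^a<1-(1-p)z.
\end{equation}
In particular $(1-p)z<1$. Also $a\ge1$, because \eqref{eq:cutoff} fails at $a=0$ when $z>1$.

Until its first delivery, $\pi_a$ accepts the same packets as the system that abandons each packet after exactly $a$ slots, and it delivers no later than that system. Each attempt of that system consists of a wait, equal to $l\ge0$ slots with probability $p(1-p)^l$, and at most $a$ slots of service. The attempt fails with probability $G(a)$, independently of the wait. Therefore
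\[
\E z^\tau\le\sum_{j\ge1}G(a)^{j-1}\left[\frac{pz^a}{1-(1-p)z}\right]^j,
\]
which is finite by \eqref{eq:cutoff}. Lemma~\ref{le:cycle} gives $\rho(\pi_a)\le s$, and we let $s\downarrow\sigma$.

The inequality $\sigma\le\sqrt{\rho^*}$ is equivalent to $(\sqrt{\rho^*}-1)(\sqrt{\rho^*}-(1-p))\le0$. This holds because $1-p\le\rho^*<1$.
\end{proof}

\subsection{Average AoI and concave age costs}

The average AoI also depends on how old packets are when they are delivered, which the decay rate does not measure. The same constant nevertheless applies when the service cutoff may depend on the AoI.

\begin{Theorem}\label{th:mean}
Let $f$ be nonnegative, nondecreasing and concave on $\{0,1,2,\dots\}$. For every $p\in(0,1)$ and every service distribution, the optimal costs over policies that drop preempted packets satisfy
\[
J_1^f\le(2-p)\,J_\infty^f .
\]
In particular, the optimal average AoI satisfies $J_1\le(2-p)J_\infty$.
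\end{Theorem}

We use the value function of a size 1 system to put a price on each slot of service. We then show that, in a system of any size, the expected profit from a packet is bounded by a quantity that is fixed when the packet arrives.

Fix a discount factor $\beta\in[1/2,1)$. Let $n_t=\Delta_{t-1}$ be the AoI at the beginning of slot $t$, so that $n_1=1$, and charge $f(n_t)$ for that slot. Consider a size 1 system that accepts an arrival whenever it is empty and ignores arrivals during service. It may abandon a packet at the end of any slot. Let $V(n)$ be its discounted cost when it is empty with AoI $n$. Let $C(y,a)$ be its cost when it is about to serve a packet that was accepted at AoI $y$ and has received $a$ slots. With $r_a=q_{a+1}/G(a)$, and $r_a=1$ if $G(a)=0$, the equations for $n,y,a\ge0$ are
\begin{equation}\label{eq:dp}
\begin{cases}
C(y,a)=f(y+a)+\beta r_aV(a+1)+\beta(1-r_a)\min\{V(y+a+1),\,C(y,a+1)\},\\[2pt]
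V(n)=p\,C(n,0)+(1-p)\,[f(n)+\beta V(n+1)].
\end{cases}
\end{equation}
Define
\begin{equation}\label{eq:kappa}
\kappa(n)=f(n)+\beta V(n+1)-V(n),\qquad\theta=\frac{1-p}p .
\end{equation}
Thus $\kappa(n)$ is the loss from wasting one slot at AoI $n$. For a price function $\xi$ and integers $0\le y\le m$ and $b\ge1$, put
\begin{equation}\label{eq:R}
R_\xi(y,m,b)=\sum_{j=0}^{b-1}\beta^j\Big\{\beta q_{j+1}\big[V(m+j+1)-V(m-y+j+1)\big]-G(j)\,\xi(m+j)\Big\}.
\end{equation}
This is the expected profit of a service that starts at AoI $m$, is cut off after $b$ slots, and lowers the AoI by $y$ if it succeeds. A slot of service at AoI $n$ is paid for at price $\xi(n)$.

\begin{Lemma}\label{le:value}
Equations \eqref{eq:dp} have a nonnegative solution of at most linear growth with the following properties.
\begin{enumerate}
\item[(i)] $V$ is nondecreasing and concave.
\item[(ii)] $\kappa\ge0$, $\kappa(0)=0$, and $f-\kappa$ is nondecreasing. In particular, $\kappa\le f$.
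\item[(iii)] $R_\kappa(n,n,b)\le\theta\kappa(n)$ for all $n\ge0$ and $b\ge1$.
\end{enumerate}
\end{Lemma}

\begin{Lemma}\label{le:vanish}
Write $V_\beta$ for this solution at discount factor $\beta$. Then $J_1^f\le\liminf_{\beta\uparrow1}(1-\beta)V_\beta(1)$.
\end{Lemma}

These two lemmas are proved in Appendices B and C.

Property (iii) bounds the profit of a packet that is served on arrival. A stored packet can wait for a more favorable AoI, and $\kappa$ need not be monotone. The next lemma removes this advantage by raising the price from $\kappa$ to
\[
\nu=p\,\kappa+(1-p)f .
\]

\begin{Lemma}\label{le:key}
If $0\le y\le\min\{m,n\}$ and $1\le b\le\infty$, then $R_\nu(y,m,b)\le\theta\kappa(n)$.
\end{Lemma}

\begin{proof}
The series \eqref{eq:R} converges absolutely, so we may assume $b<\infty$. By Lemma~\ref{le:value}(i), for every $n'\ge y$,
\begin{equation}\label{eq:benefit}
V(m+j+1)-V(m-y+j+1)\le V(y+j+1)-V(j+1)\le V(n'+j+1)-V(j+1).
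\end{equation}
Taking $n'=m$ and using (ii) and (iii), we obtain
\begin{equation}\label{eq:first}
R_\kappa(y,m,b)\le R_\kappa(m,m,b)\le\theta\kappa(m)\le\theta f(m).
\end{equation}
Since $\nu\ge\kappa$, we have $R_\nu\le R_\kappa$. So \eqref{eq:first} proves the lemma when $f(m)\le\kappa(n)$.

Suppose now that $f(m)>\kappa(n)$. We claim that
\begin{equation}\label{eq:price}
\kappa(n+j)\le f(m+j)\qquad(j\ge0).
\end{equation}
If $n\le m$, this follows from $\kappa\le f$ and the monotonicity of $f$. If $n>m$, then (ii) and the concavity of $f$ give
\[
\kappa(n+j)\le\kappa(n)+f(n+j)-f(n)\le f(m)+[f(m+j)-f(m)],
\]
which proves the claim.

Now compare $R_f(y,m,b)$ with $R_\kappa(n,n,b)$ term by term. Use \eqref{eq:benefit} with $n'=n$, use \eqref{eq:price} for $j\ge1$, and keep the exact difference of the prices at $j=0$, where $G(0)=1$. This yields
\begin{equation}\label{eq:second}
R_f(y,m,b)\le R_\kappa(n,n,b)-[f(m)-\kappa(n)]\le\frac{\kappa(n)}p-f(m).
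\end{equation}
Finally, $R_\nu=pR_\kappa+(1-p)R_f$. By \eqref{eq:first} and \eqref{eq:second},
\[
R_\nu(y,m,b)\le(1-p)f(m)+(1-p)\Big[\frac{\kappa(n)}p-f(m)\Big]=\theta\kappa(n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mean}]
Run an arbitrary policy $\pi\in\Pi_\infty$, and write
\[
S(\xi)=\E\sum_{t\ge1}\beta^{t-1}\xi(n_t),\qquad
\Gamma=\E\sum_{t\ge1}\beta^t\big[V(n_t+1)-V(n_{t+1})\big].
\]
All the sums below converge absolutely, because $n_t\le t$ and the functions involved grow at most linearly. By \eqref{eq:kappa},
\[
f(n_t)+\beta V(n_{t+1})-V(n_t)=\kappa(n_t)-\beta\big[V(n_t+1)-V(n_{t+1})\big].
\]
Multiplying by $\beta^{t-1}$, summing and taking expectations gives
\begin{equation}\label{eq:telescope}
V(1)=S(f)-S(\kappa)+\Gamma .
\end{equation}

To bound $\Gamma$, define the profit of the packet that arrives in slot $u$ as
\[
Y_u=\sum_{t:\ \text{it is served in slot }t}\beta^{t-1}\Big\{\beta\big[V(n_t+1)-V(n_{t+1})\big]-\nu(n_t)\Big\},
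\]
with $Y_u=0$ if there is no such packet. In an idle slot $n_{t+1}=n_t+1$, and $\nu\ge0$. Hence
\begin{equation}\label{eq:split}
\Gamma\le S(\nu)+\sum_{u\ge1}\E Y_u .
\end{equation}

Suppose that a packet arrives in slot $u$, with service time $B_u$. Condition on all arrivals, the seed and all other service times. This fixes $n_u$, and it fixes the run in which $B_u$ is replaced by $\infty$. If the packet is never served in that run, then $Y_u=0$. Otherwise, since $\pi\in\Pi_\infty$, it is served there in $b\le\infty$ consecutive slots starting from some slot $t\ge u$. Put
\[
m=n_t,\qquad y=\big(m-(t-u)\big)^+ .
\]
Clearly $y\le m$. Also $y\le n_u$, because the AoI grows by at most one per slot.

In the actual run, the packet is served in slot $t+j$ exactly when $j<b$ and $B_u>j$, and then $n_{t+j}=m+j$. If it is delivered in that slot, the new AoI is $\min\{m,t-u\}+j+1=m-y+j+1$. The conditional expectation of $Y_u$ is therefore
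\[
\beta^{t-1}R_\nu(y,m,b)\le\beta^{u-1}\theta\kappa(n_u),
\]
by Lemma~\ref{le:key} and $\kappa\ge0$.

The arrival in slot $u$ has probability $p$ and is independent of $n_u$. Thus $\sum_u\E Y_u\le(1-p)S(\kappa)$, and \eqref{eq:split} gives $\Gamma\le S(\kappa)+(1-p)S(f)$. Substituting in \eqref{eq:telescope},
\[
V_\beta(1)\le(2-p)\,S(f).
\]
For a nonnegative sequence, the upper limit of the Abel means is at most that of the Ces\`aro means. Hence $\limsup_{\beta\uparrow1}(1-\beta)S(f)\le J^f(\pi)$. Lemma~\ref{le:vanish} now gives $J_1^f\le(2-p)J^f(\pi)$, and we take the infimum over $\pi$.
\end{proof}

\begin{Remark}
The size 1 policy given by \eqref{eq:dp} may abandon a packet when no new one is available. It can instead keep serving that packet until the next arrival, and disregard a resulting delivery in its later decisions. This can only lower the AoI. Theorem~\ref{th:mean} therefore also holds if the size 1 system may preempt only at arrivals.
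\end{Remark}

\section{Sharpness of the Factor $2-p$: Systems of Any Finite Size}

One might expect the worst-case loss to shrink as the size grows. We show that it does not.

\begin{Theorem}\label{th:sharp}
For every $p\in(0,1)$, every finite $c$ and every $\eta>0$, there are a service distribution with exponentially decaying tail and a finite size $c'$ such that
\[
\frac{J_c}{J_{c'}}\ge2-p-\eta
\qquad\text{and}\qquad
\frac{1-\rho_{c'}}{1-\rho_c}\ge2-p-\eta .
\]
\end{Theorem}

\begin{proof}
Take an integer $\ell\ge2$ and $\varepsilon>0$, put $A=\ell^2$, and define
\[
G(a)=e^{-\varepsilon\chi(a)},\qquad\chi(a)=\mathbf 1\{a\ge1\}+pA\lfloor a/A\rfloor .
\]
A packet can complete in its first slot of service or at a multiple of $A$. Trying every arrival for one slot accumulates $\chi$ at rate $p$, and so does serving one packet for a long time. We show that a system of size $c$ cannot add these two rates, whereas a larger one can try every arrival and use the remaining fraction $1-p$ of slots for long services.

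\emph{Size $c$.} Fix a policy in $\Pi_c$ and consider the stalled run in a window of $k$ slots. Call a slot of the window \emph{deep} if, in the preceding slot, a window packet received its $\ell$th or a later slot of service. Let $Z$ be the number of deep slots and $M$ the number of arrivals in the other slots. Whether a slot is deep is determined before its arrival is drawn, so $\E M=p(k-\E Z)$.

There are at most $k/\ell$ packets with $a_i\ge\ell$. Service is uninterrupted, so each of them creates one stretch of consecutive deep slots. The stretch has length at least $a_i-\ell$, and it ends in the slot after the packet's last service or at the end of the window. A packet that arrives during this stretch and is served within the window must be held after the discards in the last slot of the stretch. There are at most $c$ such packets for each stretch. Hence
\[
\sum_i\mathbf 1\{a_i\ge1\}\le M+\frac{ck}\ell,\qquad\sum_i(a_i-\ell)^+\le Z .
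\]
Moreover, $A\lfloor a/A\rfloor\le\frac\ell{\ell-1}(a-\ell)^+$ for every $a$. It follows that
\[
\E\sum_i\chi(a_i)\le p(k-\E Z)+\frac{ck}\ell+\frac{p\ell}{\ell-1}\E Z\le k\gamma_1,
\qquad\gamma_1=p+\frac{c+1}{\ell-1}.
\]
By Lemma~\ref{le:product} and Jensen's inequality, $\Pr\{\Delta_t>k\}\ge e^{-\varepsilon\gamma_1k}$ for $t\ge k$. Taking $k$th roots, and also summing over $k$, we get
\begin{equation}\label{eq:small}
1-\rho_c\le\varepsilon\gamma_1,\qquad J_c\ge\frac1{\varepsilon\gamma_1}.
\end{equation}

\emph{Size $2n$.} Use the batch policy of Theorem~\ref{th:rate}(c) with frame length $n$. For a batch of $N\ge1$ packets, one feasible allocation in \eqref{eq:batch} gives one slot to each of $N-1$ packets and $n-N+1$ slots to the last. Thus $w_n\le\E e^{-\varepsilon H}$, where $H=N-1+\chi(n-N+1)$ if $N\ge1$ and $H=0$ if $N=0$. In both cases
\[
H\ge N+p(n-N)-A-n\mathbf 1\{N=0\},
\]
so that
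\[
\E H\ge n\gamma_2,\qquad\gamma_2=p(2-p)-\frac An-(1-p)^n .
\]
For fixed $\ell$ and $n$, the variable $H$ is bounded and does not depend on $\varepsilon$. Hence $1-w_n^{1/n}\ge\varepsilon\gamma_2-O(\varepsilon^2)$ as $\varepsilon\to0$. When $\gamma_2>0$, inequality \eqref{eq:frames} gives
\begin{equation}\label{eq:large}
1-\rho_{2n}\ge\varepsilon\gamma_2-O(\varepsilon^2),\qquad
J_{2n}\le3n+\frac1{1-w_n^{1/n}}\le\frac{1+O(\varepsilon)}{\varepsilon\gamma_2}.
\end{equation}

By \eqref{eq:small} and \eqref{eq:large}, with $c'=2n$ both ratios in the theorem have lower limit at least $\gamma_2/\gamma_1$ as $\varepsilon\to0$. Choosing first $\ell$ and then $n$ large makes $\gamma_2/\gamma_1$ arbitrarily close to $2-p$.
\end{proof}

Since $J_c$ and $\rho_c$ are nonincreasing in $c$, Theorems~\ref{th:tail}--\ref{th:sharp} combine into one identity.

\begin{Corollary}
Suppose that preempted packets are dropped. For every $p\in(0,1)$ and every finite size $c\ge1$,
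\[
\sup_G\frac{J_c}{J_\infty}=\sup_G\frac{1-\rho_\infty}{1-\rho_c}=2-p,
\]
where the suprema are over all service distributions.
\end{Corollary}

\section{Numerical Examples}

\subsection{Geometric service}

Let $G(a)=(1-\gamma)^a$ with $0<\gamma<1$. Then $\psi(s)=1$ for $s\le1-\gamma$ and $\psi(s)=0$ otherwise, so
\[
\rho^*=\max\{1-p,\,1-\gamma\}.
\]
For $p<\gamma$, the formulas of \cite{zhang} show that the Ber/Geo/1/1, Ber/Geo/1/2 and Ber/Geo/1/2* queues all have decay rate $1-p$. By Theorem~\ref{th:rate}, no packet management can improve their limiting exponent.

\subsection{Discrete Pareto service}

Let $G(a)=1/(a+1)$ and $p=1/2$. Both bounds in Remark~\ref{re:bottleneck} equal $1/2$. On the interval $j/(j+1)\le s\le(j+1)/(j+2)$, the infimum defining $\psi$ is attained at $a=j$, and $h$ is convex. Evaluating $h$ at the endpoints gives
\[
\rho^*=\max_{j\ge1}\frac{j+(1+1/j)^{j-1}}{2(j+1)}=\frac{43}{72}\approx0.597,
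\]
attained at $j=3$. The optimal exponent is about $0.515$.

This distribution has a decreasing hazard rate, so it is natural to let every arrival preempt. Under that policy, conditioning on the last arrival shows that $v_k=\Pr\{\Delta_t>k\}$, for $t\ge k$, satisfies
\[
v_k=2^{-k}+\sum_{a=1}^k\frac{2^{-a}}{a+1}\,v_{k-a}.
\]
The decay rate of this renewal equation is $1/(2x)\approx0.6275$, where $x\approx0.7968$ is the positive root of $-\log(1-x)=2x$. Its exponent is about $0.466$. Always preempting is thus strictly suboptimal here, and by Theorem~\ref{th:finite} so is every other policy of finite size.

\section{Conclusion}

For Bernoulli arrivals and arbitrary hidden service times, we determined the best decay rate of the AoI violation probability that packet management can achieve. With heavy-tailed service and frequent arrivals, this rate requires an unlimited waiting room. When preempted packets are dropped, the worst-case loss from limiting the size is exactly $2-p$. The constant is the same for the average AoI and for one minus the decay rate, and the same for every finite size.

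Three questions remain. The converse in Theorem~\ref{th:rate}, and hence the comparison in Theorem~\ref{th:tail}, covers policies that resume interrupted packets. Our proof of Theorem~\ref{th:mean} does not, and we do not know whether $2-p$ also bounds the average AoI against them. We have not treated convex costs such as higher moments of the AoI. Finally, it would be useful to know how fast $\rho_c$ approaches $\rho^*$ for a fixed service distribution.

\appendices

\section{Proof of Lemma~\ref{le:batch}}

If $G(A)=0$ for some $A$, then for $n\ge A$ every nonempty batch yields a delivery. Thus $w_n=(1-p)^n\le(\rho^*)^n$. Assume from now on that $G$ is positive, and fix $A\ge1$.

The function $\varphi(a)=-\log G(a)$ is nondecreasing. Let $0=b_0<b_1<\dots<b_d=A$ be the vertices of its least concave majorant on $\{0,\dots,A\}$. Let $\mu_j\ge0$ be the slope between $b_{j-1}$ and $b_j$. Put $s_j=e^{-\mu_j}$ for $1\le j\le d$, and $s_{d+1}=1$. Both $b_{j-1}$ and $b_j$ maximize $\varphi(a)-\mu_ja$ over $0\le a\le A$. Therefore
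\begin{equation}\label{eq:touch}
G(b)=\psi_A(s_j)\,s_j^b\qquad\text{for }b\in\{b_{j-1},b_j\},\ 1\le j\le d.
\end{equation}

If $NA\le n$, give every packet $A$ slots. Then $W_n(N)\le G(A)^N=\psi_A(1)^N$.

Otherwise choose $j$ with $Nb_{j-1}\le n<Nb_j$. Give every packet $b_{j-1}$ slots, and raise the allowances to $b_j$ one at a time for as long as the total stays at most $n$. Not all of them can be raised, so the final total exceeds $n-A$. By \eqref{eq:touch}, $W_n(N)\le\psi_A(s_j)^Ns_j^{n-A}$.

In either case $W_n(N)\le\sum_{j=1}^{d+1}\psi_A(s_j)^Ns_j^{n-A}$. Taking the expectation over $N$ gives
\[
w_n\le\sum_{j=1}^{d+1}s_j^{-A}\,h_A(s_j)^n,
\]
and so $\limsup_nw_n^{1/n}\le\max_sh_A(s)$ for every $A$.

Let $r$ be the decreasing limit of $\max_sh_A(s)$ as $A\to\infty$. The sets $\{s\in[0,1]:h_A(s)\ge r\}$ are nonempty, compact and nested. At a point of their intersection we have $h(s)\ge r$. Hence $r\le\rho^*$, which proves the lemma.

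\section{Proof of Lemma~\ref{le:value}}

Start from $V_0=C_0=0$ and define
\begin{align*}
C_{i+1}(y,a)&=f(y+a)+\beta r_aV_i(a+1)+\beta(1-r_a)\min\{V_i(y+a+1),\,C_i(y,a+1)\},\\
V_{i+1}(n)&=p\,C_{i+1}(n,0)+(1-p)\,[f(n)+\beta V_i(n+1)].
\end{align*}
Let $F(n)=\sum_{j\ge0}\beta^jf(n+j)$. This function is nondecreasing and grows at most linearly. By induction, the iterates are nondecreasing in $i$ and satisfy $V_i(n)\le F(n)$ and $C_i(y,a)\le F(y+a)$. They therefore converge to a nonnegative solution of \eqref{eq:dp} of at most linear growth.

\emph{Property (i).} Minima and nonnegative combinations of nondecreasing concave functions are nondecreasing and concave. By induction, $V_i$ and each $C_i(\cdot,a)$ have these properties, and so does $V$.

\emph{Property (ii).} Since $V_i(1)\le V_i(n+1)$, the recursion gives
\begin{equation}\label{eq:wait}
C_{i+1}(n,0)\le f(n)+\beta V_i(n+1),\qquad V_{i+1}(n)\le f(n)+\beta V_i(n+1).
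\end{equation}
We claim that $C_i(0,a)\ge V_i(a)$ for all $i$ and $a$. This is clear for $i=0$. If it holds for $i$, then
\[
C_{i+1}(0,a)=f(a)+\beta V_i(a+1)\ge V_{i+1}(a)
\]
by \eqref{eq:wait}, which proves the claim. In the limit we obtain $C(0,0)=f(0)+\beta V(1)$.

The second line of \eqref{eq:dp} shows that
\begin{equation}\label{eq:identity}
\kappa(n)=p\,[f(n)+\beta V(n+1)-C(n,0)],\qquad V(n)-C(n,0)=\theta\kappa(n).
\end{equation}
Thus $\kappa\ge0$ by \eqref{eq:wait}, and $\kappa(0)=0$. Next, $f(n)-\kappa(n)=V(n)-\beta V(n+1)$. The increment of this function from $n$ to $n+1$ is
\[
[V(n+1)-V(n)]-\beta\,[V(n+2)-V(n+1)],
\]
which is nonnegative by (i). So $f-\kappa$ is nondecreasing. It starts from $f(0)\ge0$, and hence $\kappa\le f$.

\emph{Property (iii).} Fix $n$ and let $D_j=V(n+j)-C(n,j)$. The first line of \eqref{eq:dp} can be written as
\[
D_j=-\kappa(n+j)+\beta r_j\,[V(n+j+1)-V(j+1)]+\beta(1-r_j)\,D_{j+1}^+ .
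\]
Use $D_{j+1}^+\ge D_{j+1}$ for $j<b-1$, and $D_b^+\ge0$ for $j=b-1$. Multiply the $j$th inequality by $\beta^jG(j)$ and sum over $0\le j<b$. Since $G(j)r_j=q_{j+1}$ and $G(j)(1-r_j)=G(j+1)$, the terms $D_1,\dots,D_{b-1}$ cancel, leaving $D_0\ge R_\kappa(n,n,b)$. By \eqref{eq:identity}, $D_0=\theta\kappa(n)$. This completes the proof.

\section{Proof of Lemma~\ref{le:vanish}}

We first bound $V$ in terms of $V(1)$, uniformly in $\beta\in[1/2,1)$. Let $b$ be the smallest integer with $q_b>0$. By Lemma~\ref{le:value}(ii) and (iii), for $n\ge1$,
\[
\beta^bq_b\,[V(n+b)-V(b)]\le\theta\kappa(n)+\sum_{j<b}\kappa(n+j)\le(\theta+b)f(n+b)\le(\theta+b)(1+b)f(n).
\]
The last step uses the concavity of $f$ and $f(0)\ge0$.

Since $\kappa(0)=0$, we have $V(0)\ge\beta V(1)$. The concavity of $V$ then gives $V(b)\le[1+b(1-\beta)]V(1)$. As $V(n)\le V(n+b)$, we conclude that
\begin{equation}\label{eq:growth}
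V(n)\le[1+b(1-\beta)]\,V(1)+Kf(n)\qquad(n\ge1),
\end{equation}
where $K=2^b(\theta+b)(1+b)/q_b$ does not depend on $\beta$.

Consider the following policy in $\Pi_1$. When empty, it accepts and serves any arrival. After a packet accepted at AoI $y$ has received $a\ge1$ slots without completing, the policy compares $C(y,a)$ with $V(y+a)$. If $C(y,a)<V(y+a)$, it serves the packet in the next slot and discards any arrival. Otherwise it drops the packet and begins the next slot empty.

Let $X_t=C(y,a)$ if the policy continues such a packet in slot $t$, and let $X_t=V(n_t)$ if it begins the slot empty. Then $X_1=V(1)$ and $0\le X_t\le V(n_t)$. Equations \eqref{eq:dp} give
\[
\E X_t=\E f(n_t)+\beta\,\E X_{t+1}.
\]
Summing over $t\le T$,
\[
\sum_{t=1}^T\E f(n_t)\le V(1)+(1-\beta)\sum_{t=1}^T\E V(n_t).
\]
Insert \eqref{eq:growth} and move the terms containing $f$ to the left. When $K(1-\beta)<1$, dividing by $T$ and letting $T\to\infty$ yields
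\[
J_1^f\le\frac{1+b(1-\beta)}{1-K(1-\beta)}\,(1-\beta)V_\beta(1).
\]
Letting $\beta\uparrow1$ proves the lemma.

\end{document}
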